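\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\def\P{{\rm P}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Hc}{\mathcal H}
\newcommand{\D}{\mathcal D}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\title{Joint median centering of a vector parameter and its cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
Median bias reduction centers the components of an estimate, but in general not their contrasts. We consider $n$ independent and identically distributed observations from a smooth regular model, continuous or discrete, of fixed dimension $p\ge2$. We construct a single efficient estimator all of whose linear functions are median unbiased, with error smaller than every power of $1/n$. It uses randomization, which can be avoided when the observations have no atoms. Its deficiency is $n^{1/2}$ times a norm of the trace-free skewness of the maximum likelihood estimator. On average over any smooth prior, both the order and the constant are optimal among all estimators with median bias $o(n^{-1/2})$ in every direction. Among estimators with deficiency $o(n^{1/2})$, an explicit correction minimizes the mean squared median bias. Finally, a compact family of smooth functions without critical points can be jointly centered to $o(n^{-1/2})$ by an efficient estimator if and only if tangent level sets have equal mean curvature.
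\end{abstract}

\noindent
\emph{Some key words:} Deficiency; Halfspace symmetry; Mean curvature; Median unbiasedness; Modified score; Multivariate median; Skewness tensor.

\section{Introduction}

An estimator of a scalar parameter is median unbiased if it is equally likely to fall on either side of the true value. In regular problems, maximum likelihood misses this balance by a term of order $n^{-1/2}$. Exact remedies exist in special models (Pfanzagl, 1979), and approximate ones follow from the modified likelihood root (Pace \& Salvan, 1999). Kenne Pagui, Salvan \& Sartori (2017) reduced the error to $O(n^{-3/2})$ in continuous models by adjusting the score, as Firth (1993) had done for mean bias.

For a vector parameter, Kenne Pagui et al.\ (2017, \S~3) found no workable multivariate median, and centered each component instead; see also Kosmidis et al.\ (2020). The result depends on the coordinates. If the log odds under two treatments are centered, the log odds ratio usually is not, and centered regression coefficients do not give centered fitted values. Benussi et al.\ (2026) obtain an explicit correction for any given smooth function of the parameter. Each function receives its own correction, however, so the corrected values need not come from one fitted model.

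The natural multivariate requirement is that $a^\T\tilde\theta$ be median unbiased for $a^\T\theta$ for every vector $a$. The distribution of $\tilde\theta$ is then halfspace symmetric about $\theta$ (Zuo \& Serfling, 2000), so that $\theta$ is its Tukey median, with depth $1/2$. The requirement is familiar from work on Pitman closeness (Keating et al., 1993). We know of no earlier result on how closely an efficient estimator can meet it in a general model.

We show that, for random samples from a smooth regular model, it can be met up to an error smaller than every power of $1/n$. Discrete models are included. We also determine the cost. The best estimator loses $n^{1/2}C(\theta)/p+o(n^{1/2})$ observations, where $C(\theta)$ is the value of an explicit linear programme and vanishes only if the trace-free part of a skewness tensor does. Thus joint centering is compatible with first-order efficiency but, as a rule, not with second-order efficiency. For the usual smooth procedures, the first kind of efficiency entails the second (Bickel et al., 1981).

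Two further results complete the picture. If a loss of order $n^{1/2}$ is refused, the best correction in mean square over directions comes from an explicit, affinely equivariant modified score. For nonlinear functions of the parameter, we characterize the compact families that one efficient estimator can center to $o(n^{-1/2})$. With two proportions, for instance, the relative risk can be centered together with the risk difference, or with the odds ratio, but the last two cannot be centered together.

All results are asymptotic, with $p$ fixed. The estimator that is centered to all orders serves to show what is attainable, and we make no claim about it in small samples. The lower bounds average over a prior, as in the van Trees inequality (Gill \& Levit, 1995), and use Stein's identity for a posterior distribution, an idea of Woodroofe (1989). They are related in spirit to the convolution theorem of H\'ajek (1970) and its second-order extension by Hirukawa et al.\ (2026), but assume no regularity of the estimator. Proofs are in the Appendix.

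\section{Median centering for all linear functions of the parameter}

\subsection{Skewness of the maximum likelihood estimator}

Let $Y_1,\ldots,Y_n$ be independent random vectors with common density $f(y;\theta)>0$ with respect to a $\sigma$-finite measure, where $\theta$ lies in an open convex set $\Theta\subseteq\R^p$, $p\ge2$. Let $\ell(\theta)$ be the log likelihood, $U(\theta)$ the score, and $i(\theta)$ the Fisher information in one observation. Throughout, the model is assumed \emph{regular}: it is identifiable, $\log f$ is infinitely differentiable in $\theta$, $i(\theta)$ is positive definite, and
\begin{equation}\label{reg}
\sup_{\theta\in K}E_\theta\sup_{\theta'\in K}|\partial^\alpha\log f(Y_1;\theta')|^m<\infty
\end{equation}
for every compact $K\subset\Theta$, every $m$ and every derivative of order $|\alpha|\ge1$. Examples are regular exponential families, and logit, probit and beta regression with bounded random covariates of full rank.

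Estimators may be randomized. For an estimator $\tilde\theta$ and $a\ne0$, define the median bias and the risk by
\[
B_n(\theta,a)=\P_\theta(a^\T\tilde\theta\le a^\T\theta)-1/2,\qquad
R_n(\theta)=nE_\theta\{(\tilde\theta-\theta)^\T i(\theta)(\tilde\theta-\theta)\}.
\]
We call $\tilde\theta$ \emph{efficient} if $E_\theta|n^{1/2}(\tilde\theta-\theta)-n^{-1/2}i(\theta)^{-1}U(\theta)|^2\to0$. Unless otherwise stated, limits and error terms are uniform in $a$ and on compact subsets of $\Theta$. A \emph{smooth prior} is a density $\pi=\rho^2$, with $\rho$ infinitely differentiable and compactly supported in $\Theta$.

Let $\Sp$ be the unit sphere of $\R^p$, with uniform probability measure $du$, and let $u(\theta,a)=i(\theta)^{-1/2}a/|i(\theta)^{-1/2}a|$ be the standardized direction of $a$. For one observation, with subscripts on $l=\log f$ denoting derivatives, put $\nu_{r,s,t}=E_\theta(l_rl_sl_t)$, $\nu_{r,st}=E_\theta(l_rl_{st})$ and $\nu_{rst}=E_\theta(l_{rst})$. Write $i^{rs}$ for the entries of $i^{-1}$, and sum over repeated indices. Define
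\[
\tau_{rst}=-2\nu_{r,s,t}-\nu_{r,st}-\nu_{s,rt}-\nu_{t,rs},\qquad
T_\theta(u)=\tau_{rst}v^rv^sv^t,\qquad v=i^{-1/2}u.
\]
The skewness of the maximum likelihood estimator in direction $u$ is $n^{-1/2}T_\theta(u)$ to leading order; compare Benussi et al.\ (2026, formula (8)). Removing from $T_\theta$ its projection in $L^2(\Sp)$ on the linear functions leaves the trace-free part
\[
T^\circ_\theta(u)=T_\theta(u)-\frac{3}{p+2}\,v^ri^{st}\tau_{rst}.
\]

Given a compact $K\subset\Theta$, choose a compact convex $K'\subset\Theta$ with $K$ in its interior, and let $\hat\theta$ maximize $\ell$ over $K'$. For a smooth vector function $A(\theta)$ and an independent standard normal vector $\xi$, let
\begin{equation}\label{base}
\hat\theta_A=\hat\theta+n^{-1}i(\hat\theta)^{-1}A(\hat\theta)+n^{-5/6}i(\hat\theta)^{-1/2}\xi.
\end{equation}
The first two terms are one scoring step for the modified equation $U(\theta)+A(\theta)=0$. The last removes the oscillations caused by discreteness. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Lemma~\ref{L1} shows that, uniformly on $K$, this estimator has
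\begin{equation}\label{baseprop}
B_n(\theta,a)=n^{-1/2}b_A\{\theta,u(\theta,a)\}+O(n^{-2/3}),\qquad R_n(\theta)=p+O(n^{-2/3}),
\end{equation}
where
\[
b_A(\theta,u)=\phi(0)\{T_\theta(u)/6-v^r(A_r-A_r^*)\}
\]
and $A_r^*=i^{st}(\nu_{r,s,t}+\nu_{r,st})/2$ is the adjustment of Firth (1993). The choice of $A$ alters $b_A$ only by a linear function of $u$. Kenne Pagui et al.\ (2017) use these $p$ degrees of freedom on the $p$ coordinate directions. No choice affects $T^\circ_\theta$.

\subsection{Centering to all orders}

The trace-free part can be removed by corrections that are as large as a standard error but are rarely applied. Write $G=\Phi-1/2$. Shifting a standard normal vector by $w$ lowers the probability of $\{z:u^\T z\le0\}$ by $G(u^\T w)$, and raises the mean squared length by $|w|^2$. For a finite measure or integrable function $\lambda$ on $\R^p$, we therefore put
\[
\Hc\lambda(u)=\int G(u^\T w)\,\lambda(dw),\qquad u\in\Sp.
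\]
For a smooth odd function $b$ on $\Sp$, let
\begin{equation}\label{lp}
\|b\|_*=\inf\Big\{\int|w|^2\lambda(w)\,dw:\ \lambda\ge0,\ \ b-\Hc\lambda\text{ is linear on }\Sp\Big\},
\end{equation}
where $\lambda$ ranges over Schwartz functions, and set
\[
C(\theta)=\phi(0)\,\|T^\circ_\theta\|_*/6.
\]

\begin{theorem}\label{T1}
In a regular model with $p\ge2$, the following hold.

(a) There is an efficient randomized estimator such that
\[
B_n(\theta,a)=O(n^{-m})\ \text{ for every }m,\qquad
R_n(\theta)=p+n^{-1/2}C(\theta)+o(n^{-1/2}).
\]
If the distribution of $Y_1$ has no atoms, the estimator can be taken to be a nonrandomized symmetric function of the observations.

(b) Let $\pi$ be a smooth prior. Every estimator with $B_n(\theta,a)=o(n^{-1/2})$, uniformly in $a$ and on the support of $\pi$, satisfies
\[
\liminf_{n\to\infty}n^{1/2}\int\{R_n(\theta)-p\}\pi(\theta)\,d\theta\ \ge\ \int C(\theta)\pi(\theta)\,d\theta.
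\]

(c) The function $C$ is finite and continuous, and $C(\theta)=0$ if and only if $T^\circ_\theta=0$.
\end{theorem}

The deficiency, in the sense of Hodges \& Lehmann (1970), is thus $n^{1/2}C(\theta)/p$ to leading order. By (b), this cannot be improved throughout any open set. It is incurred in removing the first term of the median bias, and the later terms add nothing at this order.

The centering in (a) is preserved by every affine change of parameterization. It also passes to increasing functions of $a^\T\theta$. In binary regression, therefore, one estimate centers all coefficients, all contrasts and the fitted probability at every covariate value.

\begin{example}
Normal distribution. Let $\theta=(\mu,\sigma)$ be the mean and standard deviation. Every quantile is a linear function of $\theta$, so Theorem~\ref{T1} gives a fitted normal distribution all of whose quantiles are median unbiased to all orders. Here $T_\theta(u)=u_2^3/\sqrt2$, which is not linear on the circle. Hence $C(\theta)$ is a positive constant.
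\end{example}

\begin{example}\label{bin}
Two binomial samples. Let $Y_1$ be a pair of independent binary variables with means $\mu_j$ and log odds $\theta_j$, $j=1,2$. Put $\gamma_j=(1-2\mu_j)/\{\mu_j(1-\mu_j)\}^{1/2}$. For $u=(\cos\alpha,\sin\alpha)$,
\[
T_\theta(u)=-2(\gamma_1u_1^3+\gamma_2u_2^3),\qquad
T_\theta^\circ(u)=(\gamma_2\sin3\alpha-\gamma_1\cos3\alpha)/2,
\]
so $C(\theta)>0$ unless $\mu_1=\mu_2=1/2$.

This model also shows that $O(n^{-m})$ in (a) cannot in general be replaced by zero. On the line $\theta_2=\sqrt2\,\theta_1$, the pair of sample totals is complete. If $B_n\equiv0$, the conditional probability of $\tilde\theta_2\le\sqrt2\,\tilde\theta_1$ given the totals must therefore be $1/2$. By sufficiency, the event then has probability $1/2$ under every $\theta$, and $\tilde\theta$ is inconsistent.
\end{example}

\subsection{A modified score with negligible cost}

Suppose now that only a deficiency $o(n^{1/2})$ is accepted. Consider the adjustment
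\begin{equation}\label{Acirc}
A^\circ_r=A_r^*+\frac{i^{st}\tau_{rst}}{2(p+2)},
\end{equation}
for which $b_{A^\circ}=\phi(0)T^\circ_\theta/6$.

\begin{theorem}\label{T2}
In a regular model with $p\ge2$, let an estimator satisfy $R_n(\theta)\le p+o(n^{-1/2})$ on an open set $\Theta_0\subseteq\Theta$.

(a) For every smooth prior $\pi$ supported in $\Theta_0$,
\[
\liminf_{n\to\infty}n\iint B_n\{\theta,i(\theta)^{1/2}u\}^2\,du\,\pi(\theta)\,d\theta\ \ge\ \frac{\phi(0)^2}{36}\iint T_\theta^\circ(u)^2\,du\,\pi(\theta)\,d\theta.
\]
The estimator (\ref{base}) with $A=A^\circ$ attains the bound when $K$ contains the support of $\pi$.

(b) Suppose also that $B_n(\theta,a_j)=o(n^{-1/2})$ on $\Theta_0$ for finitely many nonzero vectors with $\sum_jc_ja_j=0$. Then
\begin{equation}\label{finite}
\sum_jc_j\,|i(\theta)^{-1/2}a_j|\;T_\theta\{u(\theta,a_j)\}=0,\qquad\theta\in\Theta_0.
\end{equation}
\end{theorem}

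The modified score $U+A^\circ$ transforms as a covariant vector under affine reparameterizations. It corresponds to the spatial median. Indeed, $\int u\,1(u^\T z\le0)\,du$ is a constant multiple of $z/|z|$, so the expected direction of the standardized error is $o(n^{-1/2})$.

Putting $p=1$ in (\ref{Acirc}) gives $\nu_{1,1,1}/(6i)$, the scalar adjustment of Kenne Pagui et al.\ (2017). In an exponential family with canonical parameter $\theta$, we have $\nu_{r,st}=0$ and $i^{st}\nu_{r,s,t}=\partial\log\det i/\partial\theta_r$. Then $U+A^\circ$ is the gradient of
\[
\ell(\theta)+\frac{p}{2(p+2)}\log\det i(\theta).
\]
The coefficient rises from $1/6$ towards Firth's $1/2$ as $p$ grows. In logistic regression with a design of full rank, the maximizer is always finite, because this holds for every positive power of the Jeffreys prior (Kosmidis \& Firth, 2021).

\begin{example}
Two binomial samples (continued). Take the three functions $\theta_1$, $\theta_2$ and $\theta_1-\theta_2$. With $s_j=1-2\mu_j$ and $d_j=1/\{\mu_j(1-\mu_j)\}$, condition (\ref{finite}) becomes
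\[
s_1d_1-s_2d_2=(s_1d_1^2-s_2d_2^2)/(d_1+d_2),
\]
which holds only if $\mu_1=\mu_2$. Hence on no open set can the two log odds and the log odds ratio all be centered to $o(n^{-1/2})$ with deficiency $o(n^{1/2})$.
\end{example}

\section{Median centering for a family of nonlinear functions}

Let $\psi$ be a twice continuously differentiable real function on $\Theta$, with gradient $\psi'\ne0$ and Hessian $\psi''$. Define
\[
H_\psi=\frac{i^{-1/2}\psi''\,i^{-1/2}}{|i^{-1/2}\psi'|},\qquad
\kappa_\psi(\theta)={\rm tr}\,H_\psi-u^\T H_\psi u,\qquad u=u(\theta,\psi').
\]
The quantity $\kappa_\psi$ differs from the sum of the principal curvatures of the level set of $\psi$, in the Fisher metric, by a term in the Christoffel symbols that depends only on $\theta$ and $u$. Condition (\ref{curv}) below therefore says that tangent level sets have equal mean curvature. It does not depend on the parameterization.

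\begin{theorem}\label{T3}
In a regular model with $p\ge2$, let $\Psi$ be a family of functions without critical points that is compact in $C^2(\Theta)$, with the topology of locally uniform convergence of derivatives up to order two. There is an efficient estimator with values in $\Theta$, possibly randomized, such that
\begin{equation}\label{all}
\P_\theta\{\psi(\tilde\theta)\le\psi(\theta)\}=1/2+o(n^{-1/2})
\end{equation}
uniformly in $\psi\in\Psi$ and on compact subsets of $\Theta$, if and only if, for all $\theta\in\Theta$, $\psi_1,\psi_2\in\Psi$ and $c\ne0$,
\begin{equation}\label{curv}
\psi_1'(\theta)=c\,\psi_2'(\theta)\quad\text{implies}\quad\kappa_{\psi_1}(\theta)={\rm sign}(c)\,\kappa_{\psi_2}(\theta).
\end{equation}
\end{theorem}

Any finite number of functions with pairwise nonparallel gradients can thus be centered together. On the other hand, no efficient estimator in any regular model centers both $\theta_1$ and $\theta_1+(\theta_2-c)^2$, if the hyperplane $\theta_2=c$ meets $\Theta$. In particular, none is componentwise centered in every parameterization.

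\begin{example}
Two binomial samples (continued). Use $(\mu_1,\mu_2)$ as the parameter. The risk difference, log relative risk and log odds ratio have gradients $(1,-1)$, $(1/\mu_1,-1/\mu_2)$ and $(d_1,-d_2)$. The second is parallel to either of the others only on $\mu_1=\mu_2$, which is a common level set. Hence $\mu_1$, $\mu_2$ and the relative risk can be centered together with either the risk difference or the odds ratio.

The first and third gradients are also parallel on $\mu_1+\mu_2=1$. There, the second derivative along the tangent $(1,1)$ is zero for the risk difference and $2(2\mu_1-1)d_1^2$ for the log odds ratio. Condition (\ref{curv}) fails, so no efficient estimator of $(\mu_1,\mu_2)$ satisfies (\ref{all}) for both.
\end{example}

\section*{Appendix}

Let $K$, $K'$ and $\hat\theta$ be as in (\ref{base}), let $\varepsilon=n^{-1/6}$, and let $\phi_p$ be the standard normal density on $\R^p$. We write $X_n=O_*(c_n)$ if every moment of $|X_n|/c_n$ is bounded uniformly in $n$ and $\theta\in K$. A quantity is \emph{negligible} if it is $O(n^{-m})$ for every $m$, uniformly on $K$. The letter $c$ denotes constants that may change.

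\begin{lemma}\label{L1}
The density $q_n$ of $V=n^{1/2}i(\theta)^{1/2}(\hat\theta_A-\theta)$ satisfies, for all $k\ge3$ and $m$, uniformly on $K$,
\[
\int(1+|z|)^m\Big|q_n(z)-\phi_p(z)\Big\{1+\sum_{j=3}^k\varepsilon^jQ_j(\theta,z)\Big\}\Big|\,dz=O(\varepsilon^{k+1}).
\]
The $Q_j$ are polynomials in $z$ with coefficients smooth in $\theta$. Moreover, $Q_3$ is odd in $z$ and $\int_{u^\T z\le0}\phi_pQ_3\,dz=b_A(\theta,u)$. In particular, (\ref{baseprop}) holds.
\end{lemma}

\noindent{\it Proof.}
If $g$ is a polynomial in derivatives of $\log f$, then $\partial_r(gf)=(\partial_rg+gl_r)f$ has the same form as $gf$. By (\ref{reg}) and Fubini's theorem, $E_\theta g$ can therefore be differentiated under the integral any number of times. This gives smoothness of all moments, and the Bartlett identities.

By Rosenthal's inequality, centered averages of derivatives of $\log f$, and of log likelihood ratios, are $O_*(n^{-1/2})$. The Kullback--Leibler divergence is bounded away from zero for $\theta,\theta'\in K'$ with $|\theta-\theta'|\ge\delta$. A finite net and the Lipschitz bound from (\ref{reg}) show that $\P_\theta(|\hat\theta-\theta|\ge\delta)$ is negligible. For small $\delta$, outside an event of negligible probability, $-\ell''/n$ is uniformly positive definite within distance $\delta$ of $\theta$. Thus $\hat\theta-\theta=O_*(n^{-1/2})$. The usual inversion of the Taylor expansion of the score equation (Bhattacharya \& Ghosh, 1978) gives, for every $L$,
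\begin{equation}\label{stoch}
V=S_1+\varepsilon^2\xi+\sum_{j=3}^L\varepsilon^jP_j(S,\xi;\theta)+O_*(\varepsilon^{L+1}).
\end{equation}
Here $S$ is a vector of centered sums of derivatives of $\log f$, divided by $n^{1/2}$, with first block $S_1=(ni)^{-1/2}U$. The $P_j$ are polynomials with smooth coefficients.

We expand $E\exp(\iota t^\T V)$, where $\iota^2=-1$. Given the data, $V$ is normal with covariance at least $c\varepsilon^4I$. The characteristic function is thus bounded by $\exp(-c\varepsilon^4|t|^2)$, whose integral over $|t|>n^{2/5}$ is negligible.

For $|t|\le n^{2/5}$, the product of $t$ with the sum in (\ref{stoch}) is $O_*(n^{-1/10})$. Take $L$ large and expand the exponential of this product. Up to any prescribed power of $1/n$, we obtain a finite sum of terms
\[
\varepsilon^j\,t^\gamma\,E\{S^\alpha\exp(\iota t^\T S_1)\}\,E\{\xi^\beta\exp(\iota\varepsilon^2t^\T\xi)\}
\]
with smooth coefficients. The last factor is a polynomial in $\varepsilon^2t$ times $\exp(-\varepsilon^4|t|^2/2)$. The preceding factor is a constant times a derivative, at $(t,0)$, of $\exp\{n\Lambda(\cdot/n^{1/2})\}$, where $\Lambda$ is the log characteristic function of one summand of $S$. Since $t/n^{1/2}\to0$, Taylor's formula for $\Lambda$ at the origin applies. It expresses this factor as $e^{-|t|^2/2}$ times a polynomial in $t$ and $\varepsilon^3$, with error $O(\varepsilon^{k+1}e^{-|t|^2/4})$. Neither a nonlattice condition nor nonsingularity of the covariance of $S$ is used.

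Fourier inversion now gives the expansion of $q_n$ in the supremum norm, to every order. For the weighted bound, use a longer expansion on $|z|\le1/\varepsilon$, and use $V=O_*(1)$ elsewhere.

To identify $Q_3$, put $x=i^{-1/2}S_1$ and $J_{rs}=n^{-1/2}(\partial_r\partial_s\ell+ni_{rs})$. Then
\[
u^\T P_3=v^r(A_r+J_{rs}x^s+\nu_{rst}x^sx^t/2).
\]
At $t=\sigma u$, the coefficient of $\varepsilon^3$ in the characteristic function is therefore
\[
e^{-\sigma^2/2}\big[\iota\sigma\,v^r\{A_r+i^{st}(\nu_{t,rs}+\nu_{rst}/2)\}+(\iota\sigma)^3v^rv^sv^t(\nu_{r,s,t}/6+\nu_{r,st}+\nu_{rst}/2)\big].
\]
By the third Bartlett identity, the square bracket equals $\iota\sigma v^r(A_r-A_r^*)+(\iota\sigma)^3T_\theta(u)/6$. The assertions about $Q_3$ follow. \qed

\medskip
A \emph{kernel} is a nonnegative Schwartz function $\lambda(\theta,w)$ on $\R^{2p}$ that vanishes for $\theta$ outside a compact subset of $\Theta$. The operator $\Hc$ acts on its second argument.

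\begin{lemma}\label{L2}
(i) Let $g(\theta,u)$ be smooth on $\Theta\times\Sp$ and odd in $u$, and let $\eta>0$. There is a kernel $\lambda$ such that, for $\theta\in K$,
\[
\Hc\lambda(\theta,u)=g(\theta,u),\qquad\int|w|^2\lambda(\theta,w)\,dw\le c_p\|g(\theta,\cdot)\|_{C^{p+3}}+\eta,
\]
where $c_p$ depends only on $p$.

(ii) The functional $\|\cdot\|_*$ is a seminorm, bounded by $c_p\|\cdot\|_{C^{p+3}}$, that vanishes exactly on the linear functions.

(iii) Let $b$ be smooth and odd. If finite measures $\Pi_n$ satisfy $\int h(\Hc\Pi_n-b)\,du\to0$ uniformly over $\|h\|_{C^1}\le1$, then $\|b\|_*\le\liminf\int|w|^2\Pi_n(dw)$.
\end{lemma}

\noindent{\it Proof.}
(i) We have $G(x)=2\phi(0)\int_0^\infty\phi(s)\sin(sx)\,ds/s$. Fix a smooth $\chi$ with compact support in $(0,\infty)$ and $2\phi(0)\int\phi(s)\chi(s)\,ds/s=1$. By Fourier inversion there is a real odd Schwartz function $\lambda_g(\theta,\cdot)$, depending smoothly on $\theta$, such that
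\[
\int\sin(t^\T w)\lambda_g(\theta,w)\,dw=\chi(|t|)\,g(\theta,t/|t|).
\]
Then $\Hc\lambda_g=g$. Integration by parts gives $|\lambda_g|\le c\|g(\theta,\cdot)\|_{C^{p+3}}(1+|w|)^{-p-3}$.

Since $\Hc$ annihilates even functions, it remains to add an even majorant of $|\lambda_g|$. Convolve $\sup\{|\lambda_g(\theta,w')|:\theta\in K',\,|w'|\ge|w|-1\}$ with a radial mollifier supported in the unit ball. This gives a radial Schwartz function $M\ge|\lambda_g|$ for $\theta\in K'$. Let $0\le\zeta\le1$ be a smooth radial cutoff, equal to one on a large ball, and let $\delta$ be small. The function
\[
\lambda_g+\zeta\,(\lambda_g^2+\delta^2)^{1/2}+(1-\zeta)M,
\]
multiplied by a cutoff in $\theta$ that is one on $K$ and is supported in $K'$, is the required kernel.

(ii) Positive homogeneity and subadditivity are clear, and symmetry follows on reflecting $\lambda$. The upper bound follows from (i). Since $|G(x)-\phi(0)x|\le x^2/8$, the uniform distance from $b$ to the linear functions is at most $\|b\|_*/8$. For linear $b$, take $\lambda=0$.

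(iii) We may assume the second moments finite. By truncating and mollifying, replace $\Pi_n$ by a smooth compactly supported density $\lambda_n\ge0$, changing $\Hc\Pi_n$ and the second moment by at most $1/n$. Let $\mathcal Lg(x)=E\,g(Ox)$, where $O$ is a random rotation with a smooth density. Then $\mathcal L\Hc\lambda_n=\Hc\mathcal L\lambda_n$, and $\mathcal L\lambda_n$ has the same second moment as $\lambda_n$. Hence
\[
\|\mathcal Lb\|_*\le\int|w|^2\lambda_n(w)\,dw+c_p\|\mathcal L(b-\Hc\lambda_n)\|_{C^{p+3}}.
\]
As $p\ge2$, rotations act transitively on $\Sp$, and $\mathcal L$ acts there by integration against a smooth function on $\Sp\times\Sp$. The last term thus tends to zero by hypothesis. Finally, let the law of $O$ concentrate at the identity, so that $\mathcal Lb\to b$ in $C^{p+3}$. \qed

\begin{lemma}\label{L3}
Let $A$ be smooth, $\lambda_3$ a kernel and $k\ge3$. There is a randomized estimator with values in $K'$, efficient uniformly on $K$, such that uniformly on $K$
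\begin{align*}
B_n(\theta,a)&=n^{-1/2}(b_A-\Hc\lambda_3)\{\theta,u(\theta,a)\}+O(\varepsilon^{k+1}),\\
R_n(\theta)&=p+n^{-1/2}\int|w|^2\lambda_3(\theta,w)\,dw+O(n^{-2/3}).
\end{align*}
\end{lemma}

\noindent{\it Proof.}
Let $\lambda_4,\ldots,\lambda_k$ be kernels, to be chosen. Given $\hat\theta_A=x$, draw $w$ from the subprobability density $\sum_{j=3}^k\varepsilon^j\lambda_j(x,w)$ and put
\[
\tilde\theta=x+n^{-1/2}i(x)^{-1/2}w.
\]
With the remaining probability, which is $1-O(n^{-1/2})$, put $\tilde\theta=x$. Efficiency follows from (\ref{stoch}).

Let $\omega(\theta,x,y)=\sum\varepsilon^j\omega_j(\theta,x,y)$ be the subprobability density of the standardized jump $y=i(\theta)^{1/2}i(x)^{-1/2}w$, so that $\omega_j(\theta,\theta,\cdot)=\lambda_j(\theta,\cdot)$. With $x(z)=\theta+\varepsilon^3i(\theta)^{-1/2}z$, the density of $n^{1/2}i(\theta)^{1/2}(\tilde\theta-\theta)$ is
\[
\tilde q_n(z)=q_n(z)\Big[1-\int\omega\{\theta,x(z),y\}\,dy\Big]+\int q_n(z')\,\omega\{\theta,x(z'),z-z'\}\,dz'.
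\]
Insert Lemma~\ref{L1} and expand $\omega$ about $x=\theta$. All derivatives of the $\omega_j$ decrease rapidly in $y$, uniformly in $x$. Hence, in $L^1$ with any polynomial weight,
\begin{equation}\label{tildeq}
\tilde q_n=\phi_p+\sum_{j=3}^k\varepsilon^jf_j(\theta,\cdot)+O(\varepsilon^{k+1}),\qquad
f_j=\bar f_j+\phi_p*\lambda_j-\phi_p\int\lambda_j\,dw.
\end{equation}
Each $\bar f_j$ is a Schwartz function of $z$, smooth in $\theta$, that involves only $\lambda_3,\ldots,\lambda_{j-1}$. In particular, $\bar f_3=\phi_pQ_3$. Consequently
\[
\int_{u^\T z\le0}f_j\,dz=g_j(\theta,u)-\Hc\lambda_j(\theta,u),\qquad g_j(\theta,u)=\int_{u^\T z\le0}\bar f_j\,dz.
\]
The function $g_j$ is smooth, as is seen by rotating the halfspace to a fixed position. For $\theta\in K$ it is odd in $u$, because $f_j$ and hence $\bar f_j$ integrate to zero. By Lemma~\ref{L2}(i), we can successively choose $\lambda_j$ with $\Hc\lambda_j=g_j$ on $K$, for $j=4,\ldots,k$. This gives the formula for $B_n$. That for $R_n$ follows from (\ref{tildeq}), since $Q_3$ is odd.

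Finally, replace $\tilde\theta$ by $\hat\theta$ whenever $\tilde\theta\notin K'$. The effect is negligible, since $\tilde\theta-\theta=O_*(n^{-1/2})$. \qed

\medskip
The next lemma shows that, on average over a prior, every estimator with small excess risk behaves like one of this form.

\begin{lemma}\label{L4}
Let $\pi$ be a smooth prior supported in $K$, and let $E$ denote expectation with $\theta$ drawn from $\pi$. Suppose that $r_n=\int(R_n-p)\pi\,d\theta\le cn^{-1/2}$, possibly along a subsequence. Then there are randomized statistics $W_n$ with $E|W_n|^2\le r_n+o(n^{-1/2})$ such that
\begin{equation}\label{rep1}
\int g(\theta)\big[B_n(\theta,a)-n^{-1/2}b_0\{\theta,u(\theta,a)\}\big]\pi\,d\theta
=-E\big[g(\hat\theta)\,G\{u(\hat\theta,a)^\T W_n\}\big]+o(n^{-1/2}),
\end{equation}
uniformly in $a$ and over $\|g\|_{C^1(K')}\le1$. Also, uniformly over $\|h\|_{C^1(K'\times\Sp)}\le1$,
\begin{equation}\label{rep2}
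\begin{split}
&\iint h(\theta,u)\{B_n(\theta,i^{1/2}u)-n^{-1/2}b_0(\theta,u)\}\,du\,\pi\,d\theta\\
&\qquad=-E\int h(\hat\theta,u)\,G(u^\T W_n)\,du+o(n^{-1/2}).
\end{split}
\end{equation}
\end{lemma}

\noindent{\it Proof.}
Let $\hat\theta_0$ be (\ref{base}) with $A=0$, and let $\hat\imath=i(\hat\theta)$. Let $\D$ consist of the data and all auxiliary random variables. Put
\begin{gather*}
Z=(n\hat\imath)^{1/2}(\hat\theta_0-\theta),\qquad W=(n\hat\imath)^{1/2}(\tilde\theta-\hat\theta_0),\\
e=(n\hat\imath)^{-1/2}\{U(\theta)+\nabla\log\pi(\theta)\}-Z.
\end{gather*}
Then $W$ is a function of $\D$. Since $\pi$ has finite Fisher information, (\ref{stoch}) gives $E|e|^2=O(n^{-2/3})$.

Given $\D$, the density of $\theta$ is proportional to $\pi\exp(\ell)$, which is smooth with compact support. Let $u$ be a unit vector and $F$ a locally Lipschitz function, both possibly depending on $\D$. Integration by parts in $\theta$ yields
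\begin{equation}\label{stein}
E\{F'(u^\T Z)-u^\T Z\,F(u^\T Z)\mid\D\}=E\{F(u^\T Z)\,u^\T e\mid\D\}.
\end{equation}
Taking $F=1$ shows that $E(Z\mid\D)=-E(e\mid\D)$.

First consider the risk. The matrix $M=\hat\imath^{-1/2}i(\theta)\hat\imath^{-1/2}$ has eigenvalues bounded away from zero, and $M-I=O_*(n^{-1/2})$. We have $p+r_n=E\{(Z+W)^\T M(Z+W)\}$, so $E|W|^2$ is finite. By (\ref{baseprop}), $E(Z^\T MZ)=p+O(n^{-2/3})$, while
\[
E(W^\T MZ)=E\{W^\T(M-I)Z\}-E(W^\T e)=O(n^{-1/3})(E|W|^2)^{1/2}.
\]
It follows that $E|W|^2=O(n^{-1/2})$ and $E(W^\T MW)=r_n+O(n^{-7/12})$. Set $W_n=W$ if $\|E(M\mid\D)-I\|\le n^{-1/8}$, and $W_n=0$ otherwise. Then
\[
(1-n^{-1/8})E|W_n|^2\le E(W^\T MW),\qquad\P(W_n\ne W)=O(n^{-3/4}).
\]
This proves the moment bound, and shows that it suffices to prove (\ref{rep1}) with $W$ in place of $W_n$.

Next let $u=u(\hat\theta,a)$ and $k(s)=1(s\le-u^\T W)-1(s\le0)$, so that
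\[
k(u^\T Z)=1(a^\T\tilde\theta\le a^\T\theta)-1(a^\T\hat\theta_0\le a^\T\theta).
\]
The function
\[
F(s)=\int k(t)\,\frac{\phi(t)\{1(t\le s)-\Phi(s)\}}{\phi(s)}\,dt
\]
solves $F'(s)-sF(s)=k(s)+G(u^\T W)$ almost everywhere. The fraction is at most one in modulus, because Mills' ratio is decreasing. Hence $|F|\le|W|$, and (\ref{stein}) gives
\[
E\big|E\{k(u^\T Z)\mid\D\}+G(u^\T W)\big|\le E(|W||e|)=O(n^{-7/12}).
\]
Since $k$ has one sign given $\D$, we also obtain $E\{k(u^\T Z)^2\}=E|k(u^\T Z)|\to0$. By the Cauchy--Schwarz inequality, replacing $g(\theta)$ by $g(\hat\theta)$ in $E\{g(\theta)k(u^\T Z)\}$ changes it by $o(n^{-1/2})$. Together with (\ref{baseprop}), this proves (\ref{rep1}).

The map $a\mapsto u(\theta,a)$ is a diffeomorphism of $\Sp$, with smooth Jacobian $J(\theta,a)$. To obtain (\ref{rep2}), apply (\ref{rep1}) with $g(\theta)=h\{\theta,u(\theta,a)\}J(\theta,a)$ and integrate over $a\in\Sp$. \qed

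\medskip
\noindent{\it Proof of Theorem~\ref{T1}.}
We have $C(\theta)=\|b_0(\theta,\cdot)\|_*$, so (c) follows from Lemma~\ref{L2}(ii).

For (a), fix $K$, $k$ and $\eta>0$. Choose finitely many points $\theta^{(j)}$ and smooth functions $\zeta_j\ge0$, compactly supported in $\Theta$ and summing to one on $K$, such that $\|b_0(\theta,\cdot)-b_0(\theta^{(j)},\cdot)\|_{C^{p+3}}\le\eta$ on the support of $\zeta_j$. By (\ref{lp}), there are Schwartz functions $\lambda^{(j)}\ge0$ and vectors $d^{(j)}$ with
\[
b_0(\theta^{(j)},u)-\Hc\lambda^{(j)}(u)=\phi(0)u^\T d^{(j)},\qquad
\int|w|^2\lambda^{(j)}\,dw\le C(\theta^{(j)})+\eta.
\]
Let $\lambda'$ be the kernel given by Lemma~\ref{L2}(i) for $\sum_j\zeta_j(\theta)\{b_0(\theta,u)-b_0(\theta^{(j)},u)\}$, and put
\[
A=i^{1/2}\sum_j\zeta_jd^{(j)},\qquad\lambda_3=\lambda'+\sum_j\zeta_j\lambda^{(j)}.
\]
On $K$ we have $\Hc\lambda_3=b_A$, and the second moment of $\lambda_3$ lies between $C(\theta)$ and $C(\theta)+2(c_p+1)\eta$. Lemma~\ref{L3} therefore gives an estimator that is efficient on $K$ and has
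\[
B_n=O(\varepsilon^{k+1}),\qquad|n^{1/2}(R_n-p)-C|\le2(c_p+1)\eta+o(1).
\]

Let $K_j$ be increasing compact sets whose interiors cover $\Theta$. For each $j$ we obtain an estimator and an integer $n_j$ with the following properties on $K_j$, for $n\ge n_j$: $|B_n|\le n^{-j}$, $|n^{1/2}(R_n-p)-C|\le1/j$, and the mean square in the definition of efficiency is at most $1/j$. Take $n_j$ increasing and use the $j$th estimator for $n_j\le n<n_{j+1}$. This proves the first assertion of (a).

If $Y_1$ has no atoms, we remove the randomization before this diagonal step. Apart from an event of negligible probability, the estimator of Lemma~\ref{L3} has a density bounded by a power of $n$. Rounding it to a sufficiently fine finite subset of $K'$ thus has a negligible effect. Choose a finite subset of $K$ such that, for every $\theta\in K$, the law of the sample is within $e^{-n}$ in total variation of its law at a chosen point.

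Dvoretzky et al.\ (1951) show that, for finitely many atomless laws and finitely many actions, any randomized rule can be replaced by a nonrandomized one with the same distribution under each law. Apply this to the unordered sample, separately within each cell of a fine finite partition according to the value of $\hat\theta$. Then $B_n$, $R_n$ and $nE_\theta|\tilde\theta-\hat\theta|^2$ change negligibly on $K$, as required.

For (b), we first show that
\begin{equation}\label{avg}
\liminf n^{1/2}r_n\ge\Big\|\int b_0(\theta,\cdot)\pi(\theta)\,d\theta\Big\|_*.
\end{equation}
If the left side is not $+\infty$, pass to a subsequence attaining it and apply Lemma~\ref{L4}. Let $\Pi_n$ be $n^{1/2}$ times the law of $W_n$. Formula (\ref{rep2}), with $h$ free of $\theta$, verifies the hypothesis of Lemma~\ref{L2}(iii) for $b=\int b_0\pi\,d\theta$. This gives (\ref{avg}).

Now write $\pi=\sum_j(\rho\zeta_j)^2$, where the $\zeta_j$ are smooth, have supports of small diameter, and satisfy $\sum\zeta_j^2=1$ on the support of $\pi$. Apply (\ref{avg}) to each normalized nonzero summand, and add with the corresponding weights. As the diameters shrink, the resulting bound tends to $\int C\pi\,d\theta$, by Lemma~\ref{L2}(ii). \qed

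\medskip
\noindent{\it Proof of Theorem~\ref{T2}.}
For a smooth prior supported in $\Theta_0$, Lemma~\ref{L4} gives $E|W_n|^2=o(n^{-1/2})$. We may therefore replace $G(x)$ by $\phi(0)x$ in (\ref{rep1}) and (\ref{rep2}).

For (a), take $h(\theta,u)=T^\circ_\theta(u)$ in (\ref{rep2}). Since $h$ is orthogonal to linear functions,
\[
n^{1/2}\iint T^\circ_\theta(u)B_n(\theta,i^{1/2}u)\,du\,\pi\,d\theta\ \to\ \frac{\phi(0)}6\iint T_\theta^\circ(u)^2\,du\,\pi\,d\theta.
\]
The Cauchy--Schwarz inequality gives the bound, and (\ref{baseprop}) shows that it is attained.

For (b), put $g_j(\theta)=c_j|i(\theta)^{-1/2}a_j|$, so that $\sum_jg_j(\theta)u(\theta,a_j)=0$ for all $\theta$. On summing (\ref{rep1}) over $j$, all linear terms cancel. The left side of (\ref{finite}) thus integrates to zero against every smooth prior supported in $\Theta_0$. Being continuous, it vanishes there. \qed

\medskip
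\noindent{\it Proof of Theorem~\ref{T3}.}
First suppose that (\ref{curv}) holds, and fix $K$ and $\eta>0$. For $\theta\in K$ and $\psi\in\Psi$, set
\[
\beta\{\theta,\pm u(\theta,\psi')\}=\pm\phi(0)\kappa_\psi(\theta)/2.
\]
By (\ref{curv}), this defines a function on a compact subset of $K\times\Sp$, odd in its second argument. Its graph is compact, so it is continuous. By the Stone--Weierstrass theorem, and on taking the odd part, it is within $\eta$ of a polynomial $\beta_\eta(\theta,u)$ that is odd in $u$. Use Lemma~\ref{L3} with $A=0$ and with $\Hc\lambda_3=b_0-\beta_\eta$ on $K$.

Let $z$ be the standardized error and $u=u(\theta,\psi')$. On $|z|\le\log n$, the event in (\ref{all}) has the form
\[
u^\T z+n^{-1/2}\{z^\T H_\psi z/2+o(1)|z|^2\}\le0,
\]
uniformly in $\theta\in K$ and $\psi\in\Psi$, by compactness. Integrating first along $u$ shows that its probability under $\phi_p$ is $1/2-n^{-1/2}\phi(0)\kappa_\psi/2+o(n^{-1/2})$. The integral of $f_3$ over it is $\beta_\eta(\theta,u)+o(1)$. By (\ref{tildeq}), the error in (\ref{all}) is at most $n^{-1/2}\{\eta+o(1)\}$. A diagonal choice of $K$ and $\eta$, as in the proof of Theorem~\ref{T1}, gives (\ref{all}).

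Conversely, let an efficient estimator satisfy (\ref{all}), and let $\psi_1$ and $\psi_2$ have parallel gradients at some point. After an affine change of parameter and multiplication of each $\psi_j$ by a nonzero constant, we may suppose that the point is $0$, that $i(0)=I$, and that both gradients are the first coordinate vector. Negative constants are allowed, since we shall average over a prior with a density, under which ties $\psi_j(\tilde\theta)=\psi_j(\theta)$ have probability zero. With $\Delta=\psi_1''(0)-\psi_2''(0)$, we must show that $\sum_{r\ge2}\Delta_{rr}=0$.

Let $h=n^{1/2}\theta$ have the standard normal prior conditioned on $|h|\le n^{1/20}$. Put $x=n^{-1/2}U(0)$ and $t=n^{1/2}\tilde\theta$. Under the joint law, $(h,x-h)$ has bounded moments of all orders and converges in distribution to a pair of independent standard normal vectors. By efficiency, $E|t-x|^2\to0$.

On $|\theta|\le n^{-9/20}$, the supremum of $\|\ell''/n+I\|$ is $O_*(n^{-9/20})$, uniformly over true values in that ball. Hence, outside a set of samples of probability $O(n^{-1})$,
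\[
|x|\le n^{1/20},\qquad\sup_{|h|\le n^{1/20}}\big|\ell(n^{-1/2}h)-\ell(0)-h^\T x+|h|^2/2\big|\le n^{-1/4}.
\]
For such samples, the posterior density of $h$ is $\{1+o(1)\}\gamma_x(h)$, uniformly on its support, where $\gamma_x$ is the $N(x/2,I/2)$ density. Let $D_n$ be the posterior mean, given the data and $\tilde\theta$, of
\[
1\{\psi_1(\tilde\theta)\le\psi_1(\theta)\}-1\{\psi_2(\tilde\theta)\le\psi_2(\theta)\}.
\]
By (\ref{all}), $n^{1/2}ED_n\to0$.

If $|t|\le n^{1/4}$, Taylor's formula shows that the indicators can differ only when $|h_1-t_1|\le cn^{-1/2}(|h|^2+|t|^2)$. For large $n$, this implies $|h_1-t_1|\le c'n^{-1/2}(\sum_{r\ge2}h_r^2+|t|^2)$. Thus, for the samples above,
\[
n^{1/2}|D_n|\le c(1+|x|^2+|t|^2).
\]
The same bound is trivial if $|t|>n^{1/4}$, and its right side is uniformly integrable.

For bounded $t$, the $j$th indicator equals one exactly when $h_1$ is at least
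\[
t_1+n^{-1/2}\{t^\T\psi_j''(0)t-\bar h^\T\psi_j''(0)\bar h\}/2+o(n^{-1/2})(1+|\bar h|^2),
\]
where $\bar h=(t_1,h_2,\ldots,h_p)$. Therefore, uniformly for bounded $x$ and $t$,
\[
n^{1/2}D_n=\frac12\int(\bar h^\T\Delta\bar h-t^\T\Delta t)\,\gamma_x(\bar h)\,dh_2\cdots dh_p+o(1).
\]
Uniform integrability allows us to take expectations in the limit, where $t=x=h+z$ with $h$ and $z$ independent standard normal vectors. This gives
\[
0=\lim n^{1/2}ED_n=\frac{\phi(0)}2E\{h^\T\Delta h-(h+z)^\T\Delta(h+z)\mid z_1=0\}=-\frac{\phi(0)}2\sum_{r\ge2}\Delta_{rr},
\]
which proves (\ref{curv}). \qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item \textsc{Benussi, D., Kosmidis, I., Salvan, A. \& Sartori, N.} (2026). Focused median bias reduction. arXiv:2606.28597.
\item \textsc{Bhattacharya, R. N. \& Ghosh, J. K.} (1978). On the validity of the formal Edgeworth expansion. \textit{Annals of Statistics} \textbf{6}, 434--451.
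\item \textsc{Bickel, P. J., Chibisov, D. M. \& van Zwet, W. R.} (1981). On efficiency of first and second order. \textit{International Statistical Review} \textbf{49}, 169--175.
\item \textsc{Dvoretzky, A., Wald, A. \& Wolfowitz, J.} (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \textit{Annals of Mathematical Statistics} \textbf{22}, 1--21.
\item \textsc{Firth, D.} (1993). Bias reduction of maximum likelihood estimates. \textit{Biometrika} \textbf{80}, 27--38.
\item \textsc{Gill, R. D. \& Levit, B. Y.} (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \textit{Bernoulli} \textbf{1}, 59--79.
\item \textsc{H\'ajek, J.} (1970). A characterization of limiting distributions of regular estimates. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} \textbf{14}, 323--330.
\item \textsc{Hirukawa, J., Taniguchi, M. \& Hallin, M.} (2026). A second-order extension of H\'ajek's convolution theorem with statistical applications. arXiv:2609.32718.
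\item \textsc{Hodges, J. L. \& Lehmann, E. L.} (1970). Deficiency. \textit{Annals of Mathematical Statistics} \textbf{41}, 783--801.
\item \textsc{Keating, J. P., Mason, R. L. \& Sen, P. K.} (1993). \textit{Pitman's Measure of Closeness}. SIAM, Philadelphia.
\item \textsc{Kenne Pagui, E. C., Salvan, A. \& Sartori, N.} (2017). Median bias reduction of maximum likelihood estimates. \textit{Biometrika} \textbf{104}, 923--938. arXiv:1604.04768.
\item \textsc{Kosmidis, I. \& Firth, D.} (2021). Jeffreys-prior penalty, finiteness and shrinkage in binomial-response generalized linear models. \textit{Biometrika} \textbf{108}, 71--82.
\item \textsc{Kosmidis, I., Kenne Pagui, E. C. \& Sartori, N.} (2020). Mean and median bias reduction in generalized linear models. \textit{Statistics and Computing} \textbf{30}, 43--59.
\item \textsc{Pace, L. \& Salvan, A.} (1999). Point estimation based on confidence intervals: exponential families. \textit{Journal of Statistical Computation and Simulation} \textbf{64}, 1--21.
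\item \textsc{Pfanzagl, J.} (1979). On optimal median unbiased estimators in the presence of nuisance parameters. \textit{Annals of Statistics} \textbf{7}, 187--193.
\item \textsc{Woodroofe, M.} (1989). Very weak expansions for sequentially designed experiments: linear models. \textit{Annals of Statistics} \textbf{17}, 1087--1102.
\item \textsc{Zuo, Y. \& Serfling, R.} (2000). General notions of statistical depth function. \textit{Annals of Statistics} \textbf{28}, 461--482.
\end{list}

\end{document}
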